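\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{[\![M]\!]}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Greedy MAP Guarantee for\\ Nonsymmetric Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference for a nonsymmetric determinantal point process (NDPP) asks for the largest $k\times k$ principal minor of its kernel. Gartrell, Han, Dohmatob, Gillenwater and Brunel proved that the greedy algorithm attains a fraction $4(1-e^{-1/4})/(2\rho-1)$ of the optimal log-determinant. Here $\rho=\log\smax/\log\smin$, and $\smax\ge\smin>1$ are the extreme singular values of the principal submatrices of order at most $2k$. Their proof relies on singular value interlacing and on the theory of non-submodular maximization. We give a proof of a few lines whose only tool is that a nonnegative determinant is the product of the singular values. It yields the larger fraction $1/\rho$, for every set of $k$ items. We also show that $1/\rho$ is the best guarantee for greedy that depends only on $\smin$ and $\smax$.
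\end{abstract}

\section{Introduction}

A determinantal point process (DPP) weights each subset of a collection of items by a principal minor of a kernel matrix. Symmetric kernels make items repel one another, while nonsymmetric kernels can also make them attract \citep{gartrell2019}. \citet{gartrell2021} gave learning and greedy MAP inference algorithms for low-rank NDPPs that run in time linear in the number of items. Their main theoretical result, Theorem~2 of that paper, is an approximation guarantee for the greedy algorithm.

The log-determinant of a nonsymmetric kernel need not be submodular, so the classical analysis of \citet{nemhauser1978} does not apply. The original proof instead measures how far the objective is from being submodular, and then invokes a general theorem of \citet{bian2017}. We know of no other proof in the literature. Our contributions are as follows.

\medskip\noindent
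\textbf{A short proof}: We derive the guarantee under its original hypotheses, with a strictly better ratio (Theorem~\ref{thm:main}). All we use about the greedy algorithm is that it returns $k$ items.

\medskip\noindent
\textbf{Tightness}: We show that greedy comes arbitrarily close to the new ratio on explicit kernels (Proposition~\ref{prop:tight}). In terms of $\smin$ and $\smax$, nothing is lost by ignoring how the items were chosen.

\section{Background}

Let $\GS=\{1,\dots,M\}$. For $L\in\R^{M\times M}$ and $Y\subseteq\GS$, write $L_Y$ for the principal submatrix indexed by $Y$. The DPP with kernel $L$ gives $Y$ probability proportional to $\det(L_Y)$, where $\det(L_\emptyset)=1$. Thus $L$ is a DPP kernel exactly when all of its principal minors are nonnegative, that is, when it is a \emph{$P_0$-matrix}. \citet{gartrell2021} work with DPP kernels of the form
\begin{equation}\label{eq:kernel}
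L=VV^\top+BCB^\top,\qquad V,B\in\R^{M\times K},\quad C\in\R^{K\times K},
\end{equation}
and take $C$ skew-symmetric to ensure the $P_0$ property. Our guarantee covers all $P_0$-matrices.

We need one fact from linear algebra. If $A\in\R^{m\times m}$ has singular values $s_1,\dots,s_m$, then the $s_j^2$ are the eigenvalues of $A^\top A$, and so
\begin{equation}\label{eq:product}
|\det(A)|=\sqrt{\det(A^\top A)}=s_1\cdots s_m .
\end{equation}

\section{MAP inference}

Fix a budget $1\le k\le M$ and set $f(Y)=\log\det(L_Y)$, with the natural logarithm. MAP inference seeks a set $Y^*$ that maximizes $f$ among the sets of size $k$. The greedy algorithm starts from $Y=\emptyset$ and, in each of $k$ rounds, inserts an item $i\notin Y$ that maximizes $\det(L_{Y\cup\{i\}})/\det(L_Y)$. We call its output $Y^G$. Algorithm~1 of \citet{gartrell2021} is a fast implementation of this rule.

As in that paper, $\smin$ and $\smax$ are the least and greatest numbers that occur as a singular value of some $L_Y$ with $1\le|Y|\le 2k$. When $\smin>0$, all of these submatrices are nonsingular, so every round of greedy is well defined.

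\subsection{Approximation guarantee for arbitrary subsets}

The proof of \citet[Theorem~2]{gartrell2021} has four steps. It bounds the marginal gains of $f$ from both sides with the interlacing inequalities of \citet{thompson1972}. It turns these bounds into estimates of the submodularity ratio and the curvature of $f$. It applies \citet[Theorem~1]{bian2017}. Finally, it estimates the resulting exponential expression. We replace all four steps by the observation that (\ref{eq:product}) confines $f$ to the interval $[k\log\smin,\,k\log\smax]$ on all sets of size $k$.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $L$ be a $P_0$-matrix with $\smin>1$, and let $\rho=\log\smax/\log\smin$. Every $Y\subseteq\GS$ with $|Y|=k$ satisfies
\[
\log\det(L_Y)\;\ge\;\frac1\rho\,\log\det(L_{Y^*})\;>\;\frac{4(1-e^{-1/4})}{2\rho-1}\,\log\det(L_{Y^*}).
\]
\end{restatable}

All proofs are in Appendix~\ref{sec:proofs}. Taking $L$ as in (\ref{eq:kernel}) and $Y=Y^G$ gives Theorem~2 of \citet{gartrell2021} in full.\footnote{Read literally, the loop condition $|Y|\le k$ in their pseudocode inserts one extra item. The conclusion holds for that output too: since $k+1\le 2k$, (\ref{eq:product}) gives $f(Y)\ge(k+1)\log\smin>k\log\smin$.} The ratio improves by a factor of about $1.13$ at $\rho=1$, rising to about $2.26$ as $\rho\to\infty$. Appendix~\ref{sec:cor} recovers their Corollary~1, which drops the assumption $\smin>1$. Their other theorem, an operation count for learning, is independent of MAP inference and is discussed in Appendix~\ref{sec:learning}.

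Bounding determinants by singular values is a standard idea. \citet{gartrell2021} themselves use (\ref{eq:product}) to show that $f$ is nonnegative and to bound its marginal gains. For symmetric kernels, \citet{ko1995} bound the optimum by a product of eigenvalues, and \citet{kathuria2016} use such a bound to analyze local search on well-conditioned kernels. \citet[Lemma~3.2 and Remark~4.1]{ipsen2026} multiply singular value bounds to compare the volumes of column subsets, and note that all subsets are optimal when the singular values coincide. Our contribution is to notice that this comparison alone implies the NDPP guarantee, and gives its sharp form.

\subsection{Tightness for the greedy algorithm}

Since Theorem~\ref{thm:main} holds for any set, one might expect greedy to satisfy a better bound. For symmetric kernels with $\smin>1$, the function $f$ is monotone and submodular on the relevant sets, and greedy attains $1-1/e$ however large $\rho$ is \citep{nemhauser1978}. The nonsymmetric case is different. \citet{anari2021} used $2\times2$ blocks with a large skew-symmetric part to show that greedy has no finite approximation factor for the determinant itself. We borrow their blocks and tune them to prescribed singular values.

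\begin{restatable}{proposition}{proptight}\label{prop:tight}
Let $k\ge2$ and $1<a<a'<b$. There is a kernel of the form (\ref{eq:kernel}), with $V,B$ of rank $K$ and $C$ skew-symmetric, such that $\smin=a$, $\smax=b$ and, however ties are broken,
\[
\frac{f(Y^G)}{f(Y^*)}\;\le\;\frac{k}{2\lfloor k/2\rfloor}\cdot\frac{\log a'}{\log b}.
\]
\end{restatable}

Letting $a'\downarrow a$ shows that the ratio $1/\rho$ is optimal for each even $k$, and asymptotically optimal for odd $k$.

\section{Conclusion}

The greedy MAP guarantee for NDPPs follows directly from writing a determinant as a product of singular values. This argument gives the ratio $\log\smin/\log\smax$, which is the best possible in these two parameters. Because an arbitrary set of $k$ items achieves the same ratio, an explanation of the good empirical performance of greedy will have to draw on other properties of learned kernels.

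\appendix

\section{Guarantee without the assumption $\smin>1$}\label{sec:cor}

If $\smin\le1$, the objective can be negative, and the guarantee acquires an additive term.

\begin{restatable}{corollary}{coradd}\label{cor:add}
Let $L$ be a $P_0$-matrix with $\smin>0$. Let $\kappa=\smax/\smin$ and $0\le c\le1/(1+\log\kappa)$. Every $Y\subseteq\GS$ with $|Y|=k$ satisfies
\[
f(Y)\;\ge\;c\,f(Y^*)-(1-c)\,k\,(1-\log\smin).
\]
\end{restatable}

Corollary~1 of \citet{gartrell2021} is the case $Y=Y^G$ and $c=4(1-e^{-1/4})/(1+2\log\kappa)$.

\section{Complexity of learning}\label{sec:learning}

For a kernel (\ref{eq:kernel}) and training sets $Y_1,\dots,Y_n$ of maximum size $K'$, the learning objective is
\[
\phi(V,B,C)=\frac1n\sum_{i=1}^n\log\det(L_{Y_i})-\log\det(I+L)-R(V,B),
\]
where $R$ is a fixed weighted sum of the squared row norms of $V$ and $B$. \citet[Theorem~1]{gartrell2021} reduce the normalizer to a determinant of order $2K$, and then differentiate a Schur complement that involves $C^{-1}$. We keep their reduction but differentiate first. This removes the Schur complement and allows $C$ to be singular, as it must be when it is skew-symmetric of odd order.

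\begin{restatable}{proposition}{proplearn}\label{prop:learn}
Wherever $\phi$ is finite, its value and gradient can be computed in $O(MK^2+K^3+nKK'^2)$ operations.
\end{restatable}

In their setting $K=K'$, this is their bound $O(MK^2+K^3+nK'^3)$. They state that bound for all $K$, but their count omits the cost of forming each $L_{Y_i}$ from the factors. We include that cost, and do not claim the term $nK'^3$ when $K\gg K'$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmmain*

\begin{proof}
Let $X$ be any set of size $k$. Since $\det(L_X)\ge0$, (\ref{eq:product}) writes $\det(L_X)$ as a product of $k$ numbers in $[\smin,\smax]$. Hence
\begin{equation}\label{eq:sandwich}
k\log\smin\;\le\;f(X)\;\le\;k\log\smax .
\end{equation}
As $\smax\ge\smin>1$, we have $\rho\ge1$ and $f(Y^*)>0$. Applying (\ref{eq:sandwich}) to $Y$ and to $Y^*$ gives
\[
f(Y)\;\ge\;k\log\smin\;=\;\frac{k\log\smax}{\rho}\;\ge\;\frac{f(Y^*)}{\rho}.
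\]
The second inequality of the theorem holds because $2\rho-1\ge\rho$ and $1-e^{-1/4}<1/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\proptight*

\begin{proof}
Put $r=\lfloor k/2\rfloor$, $M=k+2r$ and $t=\sqrt{b^2-a^2}$, and define the block-diagonal matrix
\[
L=\diag(a'I_k,\underbrace{D,\dots,D}_{r}),\qquad
D=\begin{pmatrix}a&t\\-t&a\end{pmatrix}.
\]
It has the form (\ref{eq:kernel}) with $K=M$, $V=\diag(\sqrt{L_{11}},\dots,\sqrt{L_{MM}})$, $B=I$ and $C=(L-L^\top)/2$. Each principal submatrix is block-diagonal, with blocks among $(a')$, $(a)$ and $D$. Since $\det(D)=b^2$ and $D^\top D=b^2I$, its determinant is positive and its singular values lie in $\{a,a',b\}$. The values $a$ and $b$ occur on sets of size one and two, so $\smin=a$ and $\smax=b$.

Suppose the current greedy set is a proper subset of $\{1,\dots,k\}$. Inserting another of these $k$ items multiplies the determinant by $a'$, while inserting any other item multiplies it by $a<a'$. By induction, $Y^G=\{1,\dots,k\}$ and $f(Y^G)=k\log a'$. The last $2r$ items, together with item $1$ if $k$ is odd, form a set of size $k$ with determinant at least $b^{2r}$. Thus $f(Y^*)\ge2r\log b$.
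\end{proof}

\subsection{Proof of Corollary~\ref{cor:add}}

\coradd*

\begin{proof}
The bounds (\ref{eq:sandwich}) need only $\smin>0$. With $s=k(1-\log\smin)$, they give
\[
c\,\bigl(f(Y^*)+s\bigr)\;\le\;c\,k\,(1+\log\kappa)\;\le\;k\;\le\;f(Y)+s .
\]
Subtracting $s$ from both ends proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}

\proplearn*

\begin{proof}
The term $R$ and its gradient cost $O(MK)$, so it suffices to treat $\psi=\phi+R$. Write $L=ZWZ^\top$ with $Z=(V\;\;B)$ and $W=\diag(I_K,C)$. Since $\phi$ is finite, $I+L$ and every $L_{Y_i}$ are invertible. In particular, $K'\le2K$.

Let $H_i$ be $L_{Y_i}^{-1}$, placed in the rows and columns $Y_i$ of an otherwise zero $M\times M$ matrix, and let $H=\frac1n\sum_iH_i-(I+L)^{-1}$. From $d\log\det(A)=\tr(A^{-1}dA)$ we get $d\psi=\tr(H\,dL)$, and hence
\[
\nabla_Z\psi=(HZ)W+(H^\top Z)W^\top,\qquad \nabla_W\psi=Z^\top(H^\top Z).
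\]
The gradients in $V$, $B$ and $C$ are blocks of these two matrices. They cost $O(MK^2)$ once $HZ$ and $H^\top Z$ are known.

Let $N=I_{2K}+WZ^\top Z$. The identities $\det(I+PQ)=\det(I+QP)$ and $(I+L)Z=ZN$ give
\[
\det(I+L)=\det(N),\qquad (I+L)^{-1}Z=ZN^{-1},
\]
and both cost $O(MK^2+K^3)$. Next compute $ZW$ once, in $O(MK^2)$ operations. Each entry of $L$ then costs $O(K)$. So for each $i$, the matrix $L_{Y_i}$, its determinant and inverse, and the at most $K'$ nonzero rows of $H_iZ$ cost $O(KK'^2)$ in total. Summing yields $\psi$ and $HZ$. Replacing $W$ by $W^\top$ yields $H^\top Z$ at the same cost.
\end{proof}

\end{document}
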